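# Propagation of Chaos from Propagator Bounds in Mean-Field NNs: A Sharp Width Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Glasgow and Bruna [3] reduce long-time propagation of chaos in two-layer neural networks to bounding the propagator of the linearized dynamics. They state that if this propagator has norm at most $M$ up to time $T$, then width $(TM)^4$ is enough. We determine the width that the reduction requires, for unprojected gradient flow with a bounded smooth activation. The answer also involves the exponent $\Lambda$ in the Grönwall bound.

First, we prove that a width of order $T^4M^6\Lambda^2$ suffices. We then construct networks, with two-dimensional inputs and a tailored activation, that at a width of the same order differ from their mean-field limit by a constant with probability at least $1/3$. The construction covers the range $\log(2M)\log\log(TM)\lesssim\Lambda\lesssim\sqrt T$, where the threshold is therefore sharp up to a constant factor. In particular, both exponents in $(TM)^4$ are too small. We also give one fixed instance for which, along a sequence of widths $m$ and with probability close to $1/2$ or more, the propagator is bounded for all time and yet the squared error is $m^{-o(1)}$ by time $m^{1/5+o(1)}$.

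## 1 Introduction

We work in the setting of [3, 5], with neurons in $\mathbb R^d$. A problem instance $(\rho_0,\sigma,\mathcal D)$ consists of an initial distribution of neurons, an activation, and a distribution of data $(x,y)$. A distribution $\rho$ of neurons defines a network and a velocity field,

$$f_\rho(x):=\mathbb E_{w\sim\rho}\,\sigma(w^\top x),\qquad \nu(w,\rho):=-\mathbb E_{\mathcal D}\big[(f_\rho(x)-y)\,\sigma'(w^\top x)\,x\big].\tag{1.1}$$

Moving every neuron with velocity $\nu$ is gradient flow on half the square loss. Started from $\rho_0$, this gives the mean-field flow $\rho_t^{\rm MF}$, with characteristics $\xi_t(w)$. Started from $m$ i.i.d. samples $w_i\sim\rho_0$, it gives the finite network $\hat\rho_t^m$, with neurons $\hat\xi_t(w_i)$. Weak propagation of chaos (PoC) is a bound on $\|f_{\hat\rho_t^m}-f_{\rho_t^{\rm MF}}\|_{\mathcal D}$, where the norm is that of $L^2(\mathcal D)$.

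**Assumption 1.** We have $|\sigma^{(j)}|\le C_{\rm reg}$ for $0\le j\le3$, $\mathbb E y^2\le C_{\rm reg}$, and $\mathbb E(u^\top x)^6\le C_{\rm reg}$ for all unit vectors $u$.

**Notation.** We write $\mathbb E_i$ for the average over $i\in[m]$. For $\Delta:[m]\to\mathbb R^d$, let $\|\Delta\|_p:=(\mathbb E_i\|\Delta(i)\|^p)^{1/p}$, with $p=2$ by default. Operator norms are $2\to2$. The positive constants $C,c$ may change from line to line. They depend only on $C_{\rm reg}$ in Sections 1 and 2, and are absolute in Section 3.

### 1.1 The Propagator Approach

The coupling error $\Delta_t(i):=\hat\xi_t(w_i)-\xi_t(w_i)$ obeys the equation (see [3, 5])

$$\tfrac{d}{dt}\Delta_t=(D_t-H_t)\Delta_t+\boldsymbol\epsilon_t.\tag{$\star$}$$

The *local Hessian* $D_t(i):=\nabla_w\nu(\xi_t(w_i),\rho_t^{\rm MF})$ acts on each neuron separately. The *interaction Hessian* is the PSD operator $(H_t\Delta)(i)=\mathbb E_jH_t(i,j)\Delta(j)$, where

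$$H_t(i,j):=\mathbb E_x\big[\sigma'(\xi_t(w_i)^\top x)\,\sigma'(\xi_t(w_j)^\top x)\,xx^\top\big].$$

The source $\boldsymbol\epsilon_t$ contains a sampling error of order $m^{-1/2}$ and a Taylor remainder of order $\|\Delta_t\|_4^2$.

Let $\Psi_{t,s}$ and $J_{t,s}$ be the solution maps of $D_t-H_t$ and of $D_t$, respectively. Define

$$M_T:=\sup_{0\le s\le t\le T}\|\Psi_{t,s}\|,\qquad \Lambda_T:=1+\int_0^T\max_i\lambda_{\max}(D_t(i))_+\,dt.\tag{1.2}$$

Both quantities depend on the sample $(w_i)$. The Grönwall bound is $M_T\le e^{\Lambda_T}$, and we always have $\Lambda_T\le CT$ for $T\ge1$.

The Volterra and Lyapunov criteria of [3] give bounds on $M_T$ that can be exponentially better than $e^{\Lambda_T}$. Their value for PoC depends on the following question.

**Question 1.** *Suppose that $M_T\le M$ and $\Lambda_T\le\Lambda$.*

**Q1.1** *What width guarantees that the finite network tracks its limit up to time $T$?*

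**Q1.2** *Is there a two-layer network that needs this width?*

### 1.2 Earlier Bounds and Counterexamples

Equation (1.11) of [3] proposes an answer to **Q1.1**. It states that with high probability the error is at most of order $t^2\log^2(m)/m$, times a propagator factor, for all

$$t\le m^{1/4}/M_t.\tag{1.3}$$

The argument indicated there is an induction on the size of $\boldsymbol\epsilon_t$. Such an induction gives (1.3), up to logarithms, if the remainder is treated as $\|\Delta_t\|_2^2$. However, $\|\Delta_t\|_4$ can be much larger than $\|\Delta_t\|_2$ when the error concentrates on a few neurons.

Other positive results use more structure. The work [5] obtains polynomial widths under stability, incoherence and local strong convexity conditions. The work [4] obtains uniform-in-time bounds when the square root of the excess loss is integrable, which keeps $\Lambda_T$ bounded. The central limit theorem of [2] sends $m\to\infty$ first, and so does not give a width threshold.

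On the negative side, Proposition 7 of [3] gives abstract systems $(D_t,H_t)$ with a large propagator, but does not realize them as networks. Wang and Yang [9] construct networks that need exponential width, and Han-Kwan and Nguyen [6] prove instability results for Vlasov systems. In these works the linearized flow itself makes the sampling error large. For **Q1.2** we need networks that fail while the linearized error is still polynomially small.

### 1.3 Contributions and Outline

**Sufficient Conditions: Question Q1.1.** In Section 2 we show, under Assumption 1, that

$$m\gtrsim T^4M_T^6\Lambda_T^2\tag{1.4}$$

guarantees squared error $O(TM_T^2\Lambda_T/m)$ up to time $T$ (Theorem 1). Thus a polynomial bound on the propagator does give PoC at polynomial width, as intended in [3].

**Lower Bounds: Question Q1.2.** Our main result, Theorem 3, shows that (1.4) is optimal up to a constant whenever $\log(2M)\log\log(TM)\lesssim\Lambda\lesssim\sqrt T$. For each such triple we build a network on $\mathbb R^2$, with 14 data points, whose error at width $cT^4M^6\Lambda^2$ is constant with probability at least $1/3$. This shows that (1.3) fails in two separate ways.

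- Taking $T=\log^5M$ and $\Lambda=T^{1/4}$ with $M$ large, the width must exceed $M^6$. Condition (1.3) asks only for $M^{4+o(1)}$.
- Taking $M=1$ and $\Lambda=c\sqrt T$, the propagator is bounded by an absolute constant, but the width must exceed $cT^5$. Corollary 8 gives a version of this for a single fixed instance.

These are worst-case results. The activation is tailored, $\rho_0$ is atomic, and the mean-field limit does not fit the labels. The support of $\rho_0$ is uniformly bounded when $\Lambda\le T^{1/4}$, and grows otherwise. We do not treat projected flow on the sphere.

## 2 Sufficient Conditions

**Theorem 1.** *Suppose Assumption 1 holds, and let $T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following implication holds. If $m\ge CT^4M_T^6\Lambda_T^2\log(2/\delta)$, then*

$$\sup_{t\le T}\|f_{\hat\rho_t^m}-f_{\rho_t^{\rm MF}}\|_{\mathcal D}^2\le\frac{C\,TM_T^2\Lambda_T\log(2/\delta)}{m}.\tag{2.1}$$

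*Proof.* Abbreviate $M=M_T$ and $\Lambda=\Lambda_T$. Define

$$(A_t\Delta)(x):=\mathbb E_i\big[\sigma'(\xi_t(w_i)^\top x)\,x^\top\Delta(i)\big].$$

Then $H_t=A_t^*A_t$, $\|A_t\Delta\|\le C\|\Delta\|_1$, and $\|A_t^*g\|_\infty\le C\|g\|$. Let

$$e_t:=f_{\hat\rho_t^m}-f_{\rho_t^{\rm MF}},\qquad n_t:=\mathbb E_i\,\sigma(\xi_t(w_i)^\top\cdot)-f_{\rho_t^{\rm MF}},\qquad \tilde n_t:=e_t-A_t\Delta_t.$$

Taylor expansion and Assumption 1 give $\|\tilde n_t-n_t\|\le C\|\Delta_t\|^2$ and

$$\dot\Delta_t=D_t\Delta_t-A_t^*e_t+q_t=(D_t-H_t)\Delta_t-A_t^*\tilde n_t+q_t,\tag{2.2}$$

where $\|q_t(i)\|\le C\|\Delta_t(i)\|\,(\|\Delta_t(i)\|+\|e_t\|)$.

*Sampling error.* Put $N:=(\int_0^T\|n_t\|^2dt)^{1/2}+\sup_{t\le T}\|n_t\|$. Both $n_t$ and $\dot n_t$ are averages of $m$ i.i.d. centered terms of bounded norm. Since

$$\sup_{t\le T}\|n_t\|^2\le\|n_0\|^2+\int_0^T(\|n_t\|^2+\|\dot n_t\|^2)\,dt,$$

we have $\mathbb EN\le C\sqrt{T/m}$. Changing one $w_i$ changes $N$ by at most $C\sqrt T/m$. By the bounded differences inequality [7], with probability at least $1-\delta$,

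$$N\le C\sqrt{T\log(2/\delta)/m}.\tag{2.3}$$

We work on this event and assume the width condition. Then $N\le c_1/(T^{3/2}M^3\Lambda)$, where $c_1$ can be made as small as we like through the constant in that condition.

**Claim 2.** *We have $J_{\max}:=\sup_{i,\,s\le t\le T}\|J_{t,s}(i)\|\le2M$.*

*Proof.* Duhamel's principle gives $J_{t,s}=\Psi_{t,s}+\int_s^t\Psi_{t,r}H_rJ_{r,s}\,dr$. Apply this to a vector supported on one neuron. The map $J$ preserves this support, and such vectors satisfy $\|H_r\Delta\|\le C\|\Delta\|_1=Cm^{-1/2}\|\Delta\|$. Hence $J_{\max}\le M+CTMm^{-1/2}J_{\max}\le M+J_{\max}/2$. □

*Bootstrap.* Let $\beta:=\eta/(TM)$ for a small constant $\eta$. Let $\tau\le T$ be the largest time such that $\sup_{t\le\tau}\|\Delta_t\|_\infty\le\beta$ and $E:=\int_0^\tau\|e_t\|\,dt\le\beta$. Set $X:=\sup_{t\le\tau}\|\Delta_t\|$ and $\tilde N:=(\int_0^\tau\|\tilde n_t\|^2dt)^{1/2}$. Then

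$$\int_0^\tau\|q_t\|\,dt\le\frac{C\eta X}{M},\qquad\int_0^\tau\|q_t\|_\infty\,dt\le\frac{C\eta\beta}{M},\qquad\tilde N\le N+\frac{C\eta X}{M\sqrt T}.\tag{2.4}$$

We first bound $X$. Fix $t\le\tau$ and a unit vector $\zeta$, and let $\zeta_s:=\Psi_{t,s}^*\zeta$. We have $\frac12\partial_s\|\zeta_s\|^2=\|A_s\zeta_s\|^2-\langle\zeta_s,D_s\zeta_s\rangle$, so

$$\int_0^t\|A_s\zeta_s\|^2ds\le\tfrac12+(\Lambda-1)M^2\le\Lambda M^2.$$

By (2.2), $\langle\zeta,\Delta_t\rangle=\int_0^t(\langle\zeta_s,q_s\rangle-\langle A_s\zeta_s,\tilde n_s\rangle)\,ds$. Cauchy–Schwarz, (2.4) and $\Lambda\le CT$ now give $X\le M\sqrt\Lambda N+C\eta X$. For small $\eta$ it follows that

$$X\le2M\sqrt\Lambda\,N,\qquad\tilde N\le CN.\tag{2.5}$$

Next we bound $E$. The first form of (2.2) gives

$$\tfrac12\tfrac d{dt}\|\Delta_t\|^2=\langle\Delta_t,D_t\Delta_t\rangle-\|e_t\|^2+\langle\tilde n_t,e_t\rangle+\langle\Delta_t,q_t\rangle.$$

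Integrating from $\Delta_0=0$ yields $\int_0^\tau\|e_t\|^2dt\le C(\Lambda X^2+\tilde N^2)$. Therefore $E\le C\sqrt TM\Lambda N$.

Finally, Duhamel's principle for $J$, together with Claim 2 and (2.4), gives

$$\sup_{t\le\tau}\|\Delta_t\|_\infty\le CME+C\eta\beta\le\frac{Cc_1}{TM}+C\eta\beta.$$

Choose $\eta$ small and then $c_1$ small. Both bootstrap quantities are then at most $\beta/2$, so $\tau=T$ by continuity. Since $\|e_t\|\le\|n_t\|+CX$, the theorem follows from (2.3) and (2.5). □

## 3 Counterexamples

The proof above passes through three worst cases in succession: the average neuron, the output, and the worst neuron. The next theorem shows that one network can attain all three.

**Theorem 3.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $T\ge16$, $M\ge1$ and $\Lambda$ satisfy*

$$C_0\log(2M)\log\log(TM)\le\Lambda\le c_0\sqrt T.\tag{3.1}$$

*Then there is an instance on $\mathbb R^2$ satisfying Assumption 1 with $C_{\rm reg}\le C_0$, in which $\sigma$ is smooth, $\mathcal D$ is uniform on 14 points, and $\rho_0$ has four atoms of norm at most $C_0(1+\Lambda^2/\sqrt T)$, such that for every $m\ge C_0(TM\Lambda)^2$:*

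1. *With probability at least $1-5(TM\Lambda)^2/m$, we have $M_t\le C_0M$ and $\Lambda_t\le C_0\Lambda$ for all $t\ge0$.*
2. *If $m\le c_0T^4M^6\Lambda^2$, then with probability at least $1/3$ the bounds in (1) hold and*
$$\|f_{\hat\rho_t^m}-f_{\rho_t^{\rm MF}}\|_{\mathcal D}^2\ge1/100\qquad\text{for all }t\ge T.$$

The four atoms give four types of neurons. In the mean-field flow only the *clock* moves, and its motion programs the local Hessians of the other three types. In the finite network, a sampling imbalance $n\approx m^{-1/2}$ is passed along these three types.

- The *integrator* accumulates $n$ and amplifies it by $M$. Accumulation at this strength comes with damping at rate $\Lambda/T$, which we cancel with an oscillating local Hessian.
- The *trigger* is displaced by the integrator by about $TM\Lambda n$. By alternating amplification with a quadratic nonlinearity, it escapes once this displacement exceeds about $1/(TM^2)$. This is the condition $m\lesssim T^4M^6\Lambda^2$. The trigger has so little mass that the two successive amplifications contribute only one factor of $M$ to $\|\Psi\|$.
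- The *bulk* has constant mass. Once the trigger has escaped, it pushes the bulk over the same threshold.

The oscillating Hessian is a neutrally stable variant of [3, Proposition 7]. The loop of transient growth and quadratic feedback is borrowed from models of subcritical transition in fluids [1, 8]. Atomic initializations with an activation prescribed on disjoint intervals are also used in [9].

Below, the constants $C,c$ do not depend on $C_0,c_0$. By (3.1), we may therefore assume that $\Lambda$ and $\sqrt T/\Lambda$ are larger than any given constant.

### 3.1 The Construction

**Parameters.** Set

$$h:=\frac\Lambda T,\qquad\kappa:=2\sqrt h,\qquad\mu:=\frac1{TM^2\Lambda},\qquad\ell:=1+\frac{\Lambda^2}{\sqrt T},\qquad v:=\frac\ell T.$$

These satisfy

$$h,\ v,\ h^2/v\le T^{-1/2},\qquad v\ell\le1,\qquad h(h/v)^j\le1\quad(0\le j\le3).\tag{3.2}$$

Fix a smooth, odd, nondecreasing function $\chi$ that is the identity on $[-1,1]$, concave on $[0,\infty)$, and constant on $[2,\infty)$.

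**Schedules.** Let $j_*:=\lceil\log_2\log_2(TM^2)\rceil+1$ and $\tau_j:=2^{-j}T/100$. Choose smooth functions $g_0,g_1,g_2:\mathbb R\to[1,M]$ as follows.

- We have $g_0=1$ for $t\le0.1T$ and $g_0=M$ for $t\ge0.2T$.
- We have $g_1=g_2=1$ outside $I_1:=[0.3T,0.4T]$ and $I_2:=[0.5T,0.6T]$.
- Each of $I_1,I_2$ contains rounds $j=1,\dots,j_*$, in this order. Round $j$ has a plateau of length $\tau_j$ on which $(g_1,g_2)=(M,1)$, followed by one of length $\tau_j$ on which $(g_1,g_2)=(1,M)$.

Between constant values, $\log g_i$ follows a fixed smooth step, rescaled to last for time $\log(2M)/h$. The plateaus in each interval have total length at most $T/50$, and the lower bound in (3.1) leaves room for the $2j_*+1$ transitions.

For $i\in\{1,2\}$, write $i':=3-i$. Let $G_1:=g_0e^{2\sin ht}$ and $G_2:=g_0e^{-2\sin ht}$, and define

$$\gamma_i:=(\log g_i)',\qquad\alpha_i:=(\log G_i)'+3h-h\,G_{i'}/G_i.\tag{3.3}$$

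We keep this formula for $\alpha_i$ on $[-0.9T,0.9T]$, and cut it off smoothly over a further time $1/h$ at each end. Then $\alpha_i$ and $\gamma_i$ are supported in $(-T,T)$, and

$$|\alpha_i^{(j)}|+|\gamma_i^{(j)}|\le Ch^{j+1}\qquad(0\le j\le3).\tag{3.4}$$

Finally, let

$$W_i(s):=\big(4-\tfrac12v\ell\,\chi(s/\ell)-\alpha_i(s/v)^2-\gamma_i(s/v)^2\big)^{1/2}.$$

The expression under the root lies in $[2,5]$.

**Features.** We denote the displacements of the clock, integrator, trigger and bulk from their initial positions by $\theta,a,b,z\in\mathbb R^2$. Their masses are

$$(p_\theta,p_a,p_b,p_z)=(\tfrac14,\tfrac14,\mu,\tfrac12-\mu).$$

Data point $r$ has a direction $u_r$ and a label $y_r$. On it, a neuron of type $j$ with displacement $\omega_j$ outputs $\varphi_{j,r}(s)$, where $s=u_r^\top\omega_j$. The table lists these functions, with $\chi$ standing for $\chi(s)$. Rows containing $i$ occur once for each $i\in\{1,2\}$, giving 14 points.

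| Row | $u_r$ | $y_r$ | clock | integrator | trigger | bulk |
|---|---|---|---|---|---|---|
| 1 | $\mathbf e_i$ | $-1/4$ | $-1$ | $\kappa\chi$ | 0 | 0 |
| 2 | $\mathbf e_1-\mathbf e_2$ | 0 | 0 | $\kappa\chi$ | 0 | 0 |
| 3 | $\mathbf e_i$ | 0 | 0 | $-\kappa\chi$ | $\chi$ | 0 |
| 4 | $\mathbf e_i$ | 0 | 0 | 0 | $-\chi^2$ | $\chi/\sqrt T$ |
| 5 | $\mathbf e_1+\mathbf e_2$ | 4 | 0 | 0 | $\chi^3/3$ | $\chi^3/3$ |
| 6 | $\mathbf e_i$ | 0 | $-4\alpha_i(s/v)$ | $\chi^2/2$ | 0 | 0 |
| 7 | $\mathbf e_i$ | 0 | $-4\gamma_i(s/v)$ | 0 | $\chi^2/2$ | $\chi^2/2$ |
| 8 | $\mathbf e_i$ | 0 | $4W_i(s)$ | 0 | 0 | 0 |

By (3.2) and (3.4), these functions and their first three derivatives are bounded by $C$. For each $i$, the three clock features in rows 6–8 satisfy

$$\sum\varphi\varphi'=-4v\chi'(s/\ell),\qquad\sum(\varphi')^2\le C/T.\tag{3.5}$$

**Dynamics.** Given masses $\hat p$, consider the system

$$R_r=\sum_j\hat p_j\,\varphi_{j,r}(u_r^\top\omega_j)-y_r,\qquad\dot\omega_j=-\sum_rR_r\,\varphi_{j,r}'(u_r^\top\omega_j)\,u_r,\qquad\omega_j(0)=0.\tag{3.6}$$

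Call $\hat p$ *balanced* if $|\hat p_b-\mu|\le\mu/2$ and $|\hat p_j-p_j|\le1/(TM\Lambda)$ for the other three types. Our analysis of (3.6) will not require the $\hat p_j$ to sum to one.

Write $n:=\hat p_\theta-\frac14$ and $\hat h:=\kappa^2\hat p_a$, so that $\hat h=h(1+O(1/T))$ for balanced $\hat p$. A bar denotes the sum of the two coordinates, as in $\bar b=b_1+b_2$. Then (3.6) reads

$$\begin{aligned}
\dot\theta_i&=4\hat p_\theta v\chi'(\theta_i/\ell)+\tfrac4v\big[\alpha_i'(\theta_i/v)U_i+\gamma_i'(\theta_i/v)V_i\big],\\
\dot a_i&=\chi'(a_i)\big[\kappa n+\kappa\hat p_b\chi(b_i)+(\hat\alpha_i-2\hat h)\chi(a_i)\big]-\hat h\,(\chi\chi')(a_i-a_{i'}),\\
\dot b_i&=\chi'(b_i)\big[\kappa\hat p_a\chi(a_i)+(\hat\gamma_i-\hat p_b+2S_i)\chi(b_i)\big]+Q\,(\chi^2\chi')(\bar b),\\
\dot z_i&=\chi'(z_i)\big[\hat p_b\chi(b_i)^2/\sqrt T+(\hat\gamma_i-\hat p_z/T)\chi(z_i)\big]+Q\,(\chi^2\chi')(\bar z),
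\end{aligned}\tag{3.7}$$

where

$$\begin{aligned}
U_i&:=\tfrac12\hat p_a\chi(a_i)^2,&\hat\alpha_i&:=4\hat p_\theta\,\alpha_i(\theta_i/v)-U_i,\\
V_i&:=\tfrac12\hat p_b\chi(b_i)^2+\tfrac12\hat p_z\chi(z_i)^2,&\hat\gamma_i&:=4\hat p_\theta\,\gamma_i(\theta_i/v)-V_i,\\
S_i&:=\hat p_z\chi(z_i)/\sqrt T-\hat p_b\chi(b_i)^2,&Q&:=4-\tfrac13\hat p_b\chi(\bar b)^3-\tfrac13\hat p_z\chi(\bar z)^3.
\end{aligned}$$

Since $|\chi|\le2$, we have $Q\ge1$ for balanced $\hat p$.

**Claim 4.** *For every $L\ge1000\ell$, there is an instance with $C_{\rm reg}\le C$ and four atoms of norm at most $CL$ whose mean-field flow is (3.6) with $\hat p=p$. If the sampled type fractions $\hat p$ are balanced, the finite network follows (3.6), and its squared error is $\sum_r(R_r-R_r^{\rm MF})^2$. The support of $\sigma$ and all preactivations along these flows lie in $[L/2,10^5L]$.*

*Proof.* We first check that solutions of (3.6) with balanced masses stay bounded. The force on $\theta_i$ vanishes when $|\theta_i|\ge2\ell$. For the other types, the forces from rows with direction $\mathbf e_i$ vanish when the $i$th coordinate has absolute value at least 2. Row 2 pulls $a_1$ and $a_2$ together, so $|a_i|\le2$. Row 5 exerts a nonnegative multiple of $(1,1)$, and vanishes when the coordinate sum is at least 2. Hence $b_i,z_i\ge-2$, and then $b_i,z_i\le4$. In all cases $|u_r^\top\omega_j|\le8\ell$.

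Number the data points by $r=1,\dots,14$ and the types by $j=0,\dots,3$. Let $w^\circ:=(3,1)$ and $\lambda_r:=r/(u_r^\top w^\circ)\in[\frac14,14]$. Take $\mathcal D$ uniform on the points $(\lambda_ru_r,\sqrt{14}\,y_r)$, and place type $j$ at $15^jLw^\circ$. The initial preactivations $15^jrL$ are distinct multiples of $L$. We may thus define

$$\sigma(15^jrL+s):=\sqrt{14}\;\varphi_{j,r}(s/\lambda_r)\;\chi'\big(s/(200\ell)\big)\qquad\text{for }|s|\le400\ell,$$

and $\sigma:=0$ elsewhere. The last factor equals one for $|s|\le200\ell$, while the solutions above have $|\lambda_ru_r^\top\omega_j|\le112\ell$. Substitution into (1.1) gives (3.6) and the formula for the error. □

### 3.2 Bounding $\|\Psi_{t,s}\|$

**Claim 5.** *If $\hat p$ is balanced, then $M_t\le CM$ and $\Lambda_t\le C\Lambda$ for all $t\ge0$.*

*Proof.* In the mean-field flow $n=0$, so $a=b=z=0$ and $\dot\theta_i=v\chi'(\theta_i/\ell)$. Thus $\theta_i=vt$ for $t\le T$, and $\theta_i\ge\ell$ afterwards. The residuals in rows 1–4 vanish, and the row 5 feature has zero second derivative at the origin. The local Hessian is therefore $\operatorname{diag}(\alpha_i(t))$ for the integrator, and $\operatorname{diag}(\gamma_i(t))$ for the trigger and the bulk.

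By (3.5), the local Hessian of the clock is diagonal, with entries

$$-\tfrac14\sum\varphi\varphi''=\tfrac v\ell\chi''(\theta_i/\ell)+\tfrac14\sum(\varphi')^2\le\tfrac14\sum(\varphi')^2.$$

For $t\le T$ this is at most $C/T$. For $t\ge T$ only row 8 contributes, and it is at most $C\dot\theta_i^2$, where $\int\dot\theta_i^2\,dt\le2v\ell\le2$. So the positive part of the clock's Hessian has integral at most $C$ over $[0,\infty)$.

Together with (3.4), this gives $\Lambda_t\le C\Lambda$. It also gives $\int_{0.9T}^\infty\max_i\lambda_{\max}(D_t(i))_+\,dt\le C$. By the Grönwall bound and the cocycle property, it remains to bound $\Psi_{t,s}$ for $s\le t\le0.9T$.

Split the space of perturbations into those with mean zero on each type and those that are constant on each type. These two subspaces are orthogonal and invariant.

On the first subspace $H_t=0$, so $\Psi=J$. For the clock, $\|J_{t,s}\|\le C$. For the trigger and the bulk, the entries of $J_{t,s}$ are $g_i(t)/g_i(s)\le M$. For the integrator they are

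$$\frac{G_i(t)}{G_i(s)}\exp\Big(\int_s^th\,(3-G_{i'}/G_i)\Big)\le CM.$$

Here we used that the average of $G_{i'}/G_i$ over a period equals that of $\cosh(4\sin ht)\ge1+8\sin^2ht$, and so is at least 5.

On the second subspace, the squared norm is $\sum_j\hat p_j\|\omega_j\|^2$. The clock and the bulk decouple, because no row has a nonzero feature gradient both for one of them and for another type. The clock block has norm at most $C$ by the Grönwall bound. The bulk block is $\dot z_i=(\gamma_i-\hat p_z/T)z_i$, which has norm at most $M$. The remaining block is

$$\dot a_i=(\alpha_i-3\hat h)a_i+\hat ha_{i'}+\kappa\hat p_bb_i,\qquad\dot b_i=(\gamma_i-\hat p_b)b_i+\kappa\hat p_aa_i.$$

Put $Y_i:=a_i/G_i$ and $Z_i:=b_i/g_i$. By (3.3),

$$\dot Y_i=\hat h\frac{G_{i'}}{G_i}(Y_{i'}-Y_i)+O(1/T)\,Y_i+\kappa\hat p_b\frac{g_i}{G_i}Z_i,\qquad\dot Z_i=-\hat p_bZ_i+\kappa\hat p_a\frac{G_i}{g_i}Y_i.$$

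The first term in each equation cannot increase the maximum norm. Hence $\Phi:=\|Y\|_\infty+\sqrt\mu\,\|Z\|_\infty$ satisfies, almost everywhere,

$$\dot\Phi\le C(1/T+\kappa M\sqrt\mu)\,\Phi.$$

Since $\kappa M\sqrt\mu=2/T$, we get $\Phi_t\le C\Phi_s$. The norm of this block lies between $c\Phi$ and $CM\Phi$, which proves the claim. □

### 3.3 Escape of the Finite Network

The next claim isolates the nonlinear mechanism. Each round of the schedule squares the displacement, measured in units of roughly $1/(TM^2)$.

**Claim 6.** *Let $I$ be $I_1$ or $I_2$, with left endpoint $t_0$, and let $C_1\ge0$. Suppose $b:I\to[0,\infty)^2$ satisfies*

$$\bar b\le1,\qquad\dot b_i\ge(\gamma_i-C_1/T)\,b_i+\bar b^2\qquad\text{on }I.$$

*Then $\bar b(t_0)\le1600\,e^{C_1}/(TM^2)$.*

*Proof.* The functions $Z_i:=e^{C_1t/T}b_i/g_i$ satisfy

$$\dot Z_i\ge e^{-C_1}g_{i'}^2Z_{i'}^2/g_i\ge0.$$

Let $P_j$ be the value of $\max_iZ_i$ at the end of round $j$, and $P_0$ its value at $t_0$. On one of the two plateaus of round $j$, the coordinate attaining $P_{j-1}$ has $g=M$ and the other has $g=1$. Therefore $P_j\ge e^{-C_1}M^2\tau_jP_{j-1}^2$.

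Set $K_j:=e^{-C_1}M^2\tau_{j+2}P_j$. Since $\tau_j\tau_{j+2}=\tau_{j+1}^2$, we have $K_j\ge K_{j-1}^2$. On the other hand, $\bar b\le1$ gives $K_{j_*}\le TM^2<2^{2^{j_*}}$. Hence $K_0<2$. The claim follows from $\bar b(t_0)\le2P_0$ and $\tau_2=T/400$. □

**Claim 7.** *There is an absolute constant $C_*$ such that if $\hat p$ is balanced and $n\ge C_*/(T^2M^3\Lambda)$, then $\sum_r(R_r-R_r^{\rm MF})^2\ge1/100$ for all $t\ge T$.*

*Proof.* Since $n\ge0$, the vector field (3.7) does not point out of the orthant $\{a,b,z\ge0\}$. These six coordinates thus remain nonnegative.

Let $t_*$ be the first time at which $\bar a$ or $\bar z$ equals $T^{-1/2}$, or $0.7T$ if that is earlier. On $[0,t_*]$ we have $U_i,V_i\le C/T$.

*Step 1: the clock keeps time.* On $[0,t_*]$, as long as $|\theta_i|\le\ell$, equations (3.4) and (3.7) give $|\dot\theta_i/v-1|\le C(1+h^2/v^2)/T$. Hence

$$|\theta_i/v-t|\le C(1+h^2/v^2)\le C\sqrt T,$$

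where we used $h^2/v^2=\Lambda^2/\ell^2\le\sqrt T$. In particular, $|\theta_i|<vT=\ell$ persists up to time $t_*$. By (3.2) and (3.4), on this interval

$$|\hat\alpha_i-\alpha_i(t)|+|\hat\gamma_i-\gamma_i(t)|\le C/T+Ch^2(1+h^2/v^2)\le C/T.\tag{3.8}$$

*Step 2: the integrator accumulates the imbalance.* By (3.3), (3.7) and (3.8), the variables $Y_i=a_i/G_i$ satisfy, on $[0,t_*]$,

$$\dot Y_i=\hat h\frac{G_{i'}}{G_i}(Y_{i'}-Y_i)+O(1/T)\,Y_i+\frac{\kappa\,(n+\hat p_b\chi(b_i))}{G_i}.$$

The first term is nonpositive at the larger coordinate, so $\max_iY_i\le C\kappa T(n+\mu)$. Both $n$ and $\mu$ are at most $1/(TM\Lambda)$. Therefore

$$\bar a\le C\kappa/\Lambda\le C/\sqrt{\Lambda T}<T^{-1/2}\qquad\text{on }[0,t_*].\tag{3.9}$$

The first term is nonnegative at the smaller coordinate, and $G_i\le e^2$ on $[0,0.1T]$. Thus $\min_iY_i\ge c\kappa Tn$ for $0.1T\le t\le t_*$, and

$$a_i\ge cM\kappa Tn\qquad\text{for }0.2T\le t\le t_*.\tag{3.10}$$

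In the next two steps, assume for contradiction that $t_*=0.7T$.

*Step 3: the trigger escapes.* We have $S_i\ge-4\hat p_b\ge-C/T$. So whenever $t\le t_*$ and $\bar b\le1$,

$$\dot b_i\ge c\kappa a_i+(\gamma_i-C/T)\,b_i+\bar b^2.\tag{3.11}$$

Suppose that $\bar b<1$ on $[0,0.4T]$. We integrate (3.11) over $[0.2T,0.3T]$, where $\gamma_i=0$. Using (3.10), this gives

$$\bar b(0.3T)\ge c\kappa^2MT^2n\ge c\,TM\Lambda n\ge\frac{c\,C_*}{TM^2}.$$

For large $C_*$ this contradicts Claim 6 on $I_1$. So $\bar b$ reaches 1 by time $0.4T$. Whenever $\bar b=1$, (3.11) gives $\frac d{dt}\bar b\ge2-Ch>0$. Hence $\bar b\ge1$ throughout $[0.4T,0.7T]$.

*Step 4: the trigger displaces the bulk.* On $[0,t_*]$ we have

$$\dot z_i\ge\hat p_b\chi(b_i)^2/\sqrt T+(\gamma_i-C/T)\,z_i+\bar z^2.$$

On $[0.4T,0.5T]$ we have $\gamma_i=0$, and $\chi(b_1)^2+\chi(b_2)^2\ge\frac14$ by Step 3. Summing over $i$ and integrating,

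$$\bar z(0.5T)\ge c\mu\sqrt T=c\,\frac{\sqrt T}{\Lambda}\cdot\frac1{TM^2}.$$

Since $\sqrt T/\Lambda$ is large, this contradicts Claim 6 applied to $z$ on $I_2$. We conclude that $t_*<0.7T$. By (3.9), it follows that $\bar z(t_*)=T^{-1/2}$.

*Step 5: the bulk escapes and does not return.* At all times, wherever the clock is, we have $\hat\gamma_i\ge-Ch-z_i^2/2$. Thus whenever $T^{-1/2}\le\bar z\le1$,

$$\tfrac d{dt}\bar z\ge2\bar z^2-\tfrac12\bar z^3-Ch\bar z\ge\bar z^2,$$

because $h\le c_0T^{-1/2}$. So $\bar z$ reaches 1 by time $t_*+\sqrt T\le T$, and stays at least 1 afterwards. From then on, the residual in row 5 exceeds its mean-field value by at least $\hat p_z/3\ge1/10$. □

*Proof of Theorem 3.* Use the instance of Claim 4 with $L=1000\ell$. By Chebyshev's inequality, the sample is unbalanced with probability at most

$$\frac{(TM\Lambda)^2}{m}+\frac4{\mu m}\le\frac{5(TM\Lambda)^2}{m}.$$

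Claim 5 then gives (1).

If $m\le c_0T^4M^6\Lambda^2$ and $c_0$ is small, the threshold for $n$ in Claim 7 is at most $0.01/\sqrt m$. The variable $m\hat p_\theta$ is $\mathrm{Binomial}(m,\frac14)$. By the central limit theorem, $\mathbb P(n\ge0.01/\sqrt m)\ge0.45$ once $m$ exceeds an absolute constant. For large $C_0$, the hypotheses of Claim 7 therefore hold with probability at least $0.45-5/C_0\ge1/3$. This gives (2). □

### 3.4 A Fixed Instance with a Bounded Propagator

The instance in Theorem 3 depends on $T$. One might still hope that (1.3) holds for each fixed instance once $m$ is large. Superposing copies of the construction rules this out.

**Corollary 8.** *There is an instance on $\mathbb R^2$ satisfying Assumption 1, with bounded data and with $\rho_0$ of unbounded support, and there are widths $m_k\to\infty$ and times $t_k=m_k^{1/5+o(1)}$, such that the following holds. At width $m_k$, with probability at least $\frac12-o(1)$,*

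$$\sup_{0\le s\le t<\infty}\|\Psi_{t,s}\|\le C\qquad\text{and}\qquad\inf_{t\ge t_k}\|f_{\hat\rho_t^{m_k}}-f_{\rho_t^{\rm MF}}\|_{\mathcal D}^2\ge m_k^{-o(1)}.$$

*Proof.* Start from $\varepsilon_0=L_0=m_0=1$, and make the following choices in order for each $k\ge1$.

1. Take $0<\varepsilon_k\le10^{-6}\min\{\varepsilon_{k-1},\,1/L_{k-1},\,1/(km_{k-1})\}$.
2. Take an integer $T_k\ge\varepsilon_k^{-k}$, larger than its predecessors, such that (3.1) holds with $T=T_k$, $M=1$ and $\Lambda=c_0\sqrt{T_k}$. Set $m_k:=T_k^5$.
3. Let $(\rho^{(k)},\sigma_k,\mathcal D_k)$ be the instance of Claim 4 for these parameters, with spacing $L_k\ge10^6L_{k-1}/\varepsilon_k$.

Define $\sigma(s):=\sum_k\varepsilon_k^3\,\sigma_k(s/\varepsilon_k)$. Let $\rho_0$ give weight $\varepsilon_k$ to $\rho^{(k)}$. Let $\mathcal D$ give weight $\varepsilon_k$ to the image of $\mathcal D_k$ under $(x,y)\mapsto(\varepsilon_kx,\varepsilon_k^4y)$. In both distributions, put the remaining mass at the origin. It has no effect there, because $\sigma$ vanishes near zero.

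The $k$th summand of $\sigma$ is supported in $\varepsilon_kL_k\cdot[\frac12,10^5]$. These intervals are disjoint and tend to infinity, so Assumption 1 holds.

On the data of copy $k'$, a neuron of copy $k$ has preactivation in $\varepsilon_{k'}L_k\cdot[\frac12,10^5]$. If $k'>k$, this interval lies below the support of $\sigma$. If $k'<k$, it lies strictly between the supports of summands $k$ and $k+1$. The copies therefore do not interact, either in the flow or in its linearization.

Let $\hat p_j$ be the number of sampled neurons of type $j$ in copy $k$, divided by $\varepsilon_km$. In this copy the data weights, residuals and feature gradients are scaled by $\varepsilon_k$, $\varepsilon_k^4$ and $\varepsilon_k^3$. So a balanced copy follows (3.6) at speed $\varepsilon_k^8$, and its squared error is multiplied by $\varepsilon_k^9$.

Now take $m=m_k$. The probability of sampling any neuron from a later copy is at most $2\varepsilon_{k+1}m_k=o(1)$. By Chebyshev's inequality, the probability that one of the first $k$ copies is unbalanced is at most $5kT_k^3/(\varepsilon_km_k)=o(1)$. Outside these two events, Claim 5 bounds the propagator of every sampled copy for all time.

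The imbalance $n$ of copy $k$ is centered and asymptotically normal, with variance $(1+o(1))/(4\varepsilon_km_k)$. The threshold in Claim 7 is $O(m_k^{-1/2})$, which is negligible compared with its standard deviation. Hence $n$ exceeds the threshold with probability $\frac12-o(1)$. In that case the squared error is at least $\varepsilon_k^9/100$ for all $t\ge t_k:=T_k/\varepsilon_k^8$. Since $\varepsilon_k\ge m_k^{-1/(5k)}$, the corollary follows. □

**Remark 1.** Suppose only the bound $M_T\le M$ is known. Since $\Lambda_T\le CT$, Theorem 1 shows that a width of order $T^6M^6$ suffices. Theorem 3 shows that order $T^5M^6$ is necessary whenever the range (3.1) is nonempty. This determines the exponent of $M$, and leaves the exponent of $T$ between 5 and 6. Closing the gap requires understanding the range $\Lambda\gg\sqrt T$, which our construction does not reach.
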